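# Covering Cores Determine Finite-Sample Evidence for Safe Decision Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A query allocation can have the best failure exponent and still waste almost all of its samples. In Safe Dynamic Decision-Region Resolution (SD-DRR), the known necessary and sufficient numbers of passive observations differ by the factor $\Gamma=\log(M/\eta)/\log(1/\eta)$, where $M$ counts budget obstructions and $\eta$ is the failure target. This factor can be linear in the number of worlds, and we show that the existing convex designs can lose a constant fraction of it. We replace obstructions by *cores*, sets of queries that break many obstructions at once. For a fixed true world, or for all worlds at an inverse-polynomial failure target, optimizing over cores determines the best sample count within a factor $(1+o(1))\log\log\Gamma$. This factor is sharp, including its leading constant. For an arbitrary sampling law and every $\eta\le 1/2$, cores evaluated on random query pools determine the count within $O(\log\Gamma)$. Both comparisons apply whenever the count is at least $\log(1/\eta)$, and neither restricts the obstruction family.

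## 1 Introduction

Suppose a decision can be certified in two ways: by seeing each of three special queries, or by seeing more than half of two million ordinary ones. Every conflict is then broken by one special query and by half of the ordinary ones. Sampling ordinary queries gives the better hit rate, $1/2$ against $1/3$, and hence the better exponent. It also needs more than a million samples. Eleven samples of the special queries fail with probability below 5%.

The SD-DRR analysis of Anonymous (2026) shows that passive data must break every minimal conflict that exceeds the online budget. Its Theorem T5 gives the exact failure exponent, and its Theorem T6 optimizes that exponent by convex covering. At a finite sample size, however, its lower bound sees one obstruction and its upper bound charges for all of them separately. In the example, both of its design programs choose the ordinary queries.

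We account for the overlap between obstructions. One sample in a set of queries shared by many obstructions breaks them all, so that set needs to be charged only once. We prove that this accounting is nearly exact once the sampling law is optimized, and we extend it to laws that cannot be chosen.

**Contributions.**

1. **Nearly exact query design.** The core program reduces the gap of T6 from $\Gamma$ to $(1+o(1))\log\log\Gamma$, under an explicit condition on the failure target (Theorem 1).
2. **Data requirements for every sampling law.** Pool certificates reduce the gap of T5 from $\Gamma$ to $O(\log\Gamma)$. They also cover optimal design at every failure target (Theorem 2).
3. **Matching constructions.** The first gap is sharp and its condition cannot be dropped. The second is sharp up to a factor $O(\log\log\Gamma)$ (Theorem 3). The earlier designs can need $\Omega(\Gamma)$ times the optimal count (Proposition 1).

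## 2 Budget Failure as a Covering Event

**The game and its obstructions.** We use the finite realizable model of T5. Let $\Theta$ be the set of decision coordinates, which we call worlds. A set of worlds is *feasible* if safe probes of worst-case cost at most $B$ can reach a policy token accepted by all surviving worlds. Nonempty subsets of feasible sets are feasible. An *obstruction* for the true world $a$ is an infeasible set that is minimal among those containing $a$.

Passive queries are drawn i.i.d. from a law $\nu$ on a finite menu $E$. Query $e$ returns a deterministic response $h(a,e)$. The *hit set* of an obstruction $O$ is

$$H_a(O)=\{e\in E: h(a',e)\ne h(a,e)\text{ for some }a'\in O\}.$$

Let $\mathcal H_a$ collect these sets. By T5, the worlds consistent with the data form an infeasible set exactly when some member of $\mathcal H_a$ contains no sampled query. Write $P_N(a,\nu)$ for the probability of this failure after $N$ samples.

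**Sample counts.** Fix a set $\mathcal A\subseteq\Theta$ of $n\ge1$ possible true worlds. T5 takes one world and T6 takes all of them. Let $M$ be the largest number of obstructions of a world in $\mathcal A$. We exclude trivial cases by assuming that $M\ge1$ and that no hit set is empty. For $0<\eta\le1/2$, put

$$P_N(\nu)=\max_{a\in\mathcal A}P_N(a,\nu),\qquad N_\eta(\nu)=\min\{N:P_N(\nu)\le\eta\},\qquad N^*_\eta=\min_\nu N_\eta(\nu).$$

Logarithms are natural, and throughout

$$t=\log(1/\eta),\qquad \Gamma=\log(M/\eta)/t .$$

Since $M\le2^{|\Theta|-1}$, we have $1\le\Gamma\le|\Theta|$.

**The earlier bounds.** Let $s$ be the least probability of a hit set under $\nu$, and let $\rho=-\log(1-s)$. For $0<s<1$, T5 gives

$$t/\rho\le N_\eta(\nu)\le\lceil\Gamma t/\rho\rceil. \tag{1}$$

T6 chooses $\nu$ to maximize $s$. The accompanying finite-sample design minimizes

$$U_N(\nu)=\max_{a\in\mathcal A}\sum_O\bigl(1-\nu(H_a(O))\bigr)^N .$$

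Our comparisons use the larger of the true count and $\lceil t\rceil$. By (1), this is the true count whenever $s\le1/2$.

## 3 From obstructions to finite-sample evidence

The analysis follows the chain

$$\underbrace{N_\eta}_{\text{sufficient sample}}\longrightarrow\underbrace{e_1,\dots,e_m}_{\text{erasure-tolerant pool}}\longrightarrow\underbrace{\mathcal C}_{\text{cheap cores}}\longrightarrow\underbrace{L_\eta}_{\text{certified count}} .$$

Lemma 1 supplies the middle step. Theorem 1 samples from the pool itself, and Theorem 2 transfers the guarantee back to a prescribed law.

### 3.1 Erasure tolerance produces cheap cores

A *core family* for a set family $\mathcal F$ is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$. These are the covers of Kahn & Kalai (2007); we rename them because T6 uses "cover" for a weighting of queries. A *$\delta$-random* subset includes each element independently with probability $\delta$.

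**Lemma 1 (cores from erasure tolerance).** *Let $\mathcal F$ be a family of subsets of a finite set $X$. Let $\delta,\eta\in(0,1/2]$ and $\gamma\ge1$. Assume that $|\mathcal F|\le\eta\exp(\gamma t)$ or that $|X|\le6\gamma t$. Suppose a $\delta$-random subset of $X$ contains a member of $\mathcal F$ with probability at most $\sqrt\eta/2$. Then $\mathcal F$ has a core family with*

$$\sum_{C\in\mathcal C}q^{|C|}\le\frac\eta4,\qquad q=\frac{(\delta/2)^9}{1+\log\gamma}.$$

**Proof idea.** We run the fragmentation process of Park & Pham (2024) on the erased elements. Sets larger than $6\gamma t$ are cheap already. Fragments of size below $t/(2\log(2/\delta))$ are unlikely to occur, because a further erasure would complete them too often. For fixed $\delta$, only $O(1+\log\gamma)$ halvings separate these sizes (App. A.2).

### 3.2 Cores determine the optimal sample count

A sample that meets every core meets every hit set. Hence

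$$P_N(\nu)\ \le\ \max_{a\in\mathcal A}\ \min_{\mathcal C}\ \sum_{C\in\mathcal C}\bigl(1-\nu(C)\bigr)^N\ \le\ U_N(\nu), \tag{2}$$

where $\mathcal C$ ranges over core families for $\mathcal H_a$. The middle bound therefore retains the exact exponent of T5. For fixed cores it is convex in $\nu$. Define the *core count* $L_\eta$ as the least $N\ge1$ at which some $\nu$ makes this bound at most $\eta$.

**Theorem 1 (core characterization of optimal design).** *Let $\eta\le(4n)^{-2}$. Put $\bar N=\max\{N^*_\eta,\lceil t\rceil\}$ and $\Lambda=\log(1+\log\Gamma)$. Then*

$$N^*_\eta\ \le\ L_\eta\ \le\ \bigl(\Lambda+70\sqrt{1+\Lambda}\bigr)\,\bar N .$$

*A law supported on at most $2\bar N$ queries achieves the upper bound. The statement also holds with $\Gamma$ replaced by $\bar N/t$.*

For one true world the condition is $\eta\le1/16$. For worst-world design it is $\eta\le(4|\Theta|)^{-2}$. In both cases the gap is at most $(1+o(1))\log\log|\Theta|$, whatever the size of the menu.

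**Proof idea.** Draw slightly more than $\bar N$ queries from an optimal law. Some realization tolerates random erasures in every world of $\mathcal A$, so Lemma 1 gives it cheap cores. Now sample uniformly from this realization. Making each of its entries absent with probability at most $q$ multiplies the sample size by only $\log(1/q)$, which produces the second logarithm (App. A.3).

**Lower certificates.** Let $T$ be a random set that always contains a member of $\mathcal H_a$. Every core family then satisfies

$$\sum_{C\in\mathcal C}\Pr[C\subseteq T]\ge1. \tag{3}$$

Suppose that for every $\nu$ some world admits such a $T$ with $\Pr[C\subseteq T]\le(1-\nu(C))^N$ for all $C$. Then $L_\eta>N$, and Theorem 1 gives a lower bound on $\bar N$. This witness combines the survival events of many obstructions, whereas the lower bound in (1) uses one.

### 3.3 Spread pools extend the bound to every sampling law

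When $\nu$ is prescribed, its samples may succeed in many different and individually unlikely ways. We then let the cores depend on a random pool.

A *pool* is a multiset $S\in\{0,1,2,\dots\}^E$, and $S(C)=\sum_{e\in C}S_e$. A random pool is *$w$-spread* if

$$\mathbb E\prod_e(S_e)_{A_e}\le\prod_e w_e^{A_e}\qquad\text{for all }A\in\{0,1,2,\dots\}^E,$$

where $(x)_k=x(x-1)\cdots(x-k+1)$. The entries of $S$ need not be independent. Define

$$\Phi_a(q,S)=\min_{\mathcal C}\sum_{C\in\mathcal C}q^{S(C)},\qquad V_N(\nu)=2\max_{a\in\mathcal A}\ \inf_{q,S}\ \mathbb E\,\Phi_a(q,S).$$

The minimum is over core families for $\mathcal H_a$. The infimum is over $q\in(0,1)$ and $qN\nu$-spread pools. The *pool count* $L^{\rm pool}_\eta(\nu)$ is the least $N\ge1$ with $V_N(\nu)\le\eta$.

**Theorem 2 (pool characterization of the data requirement).** *For every law $\nu$ and every $N\ge1$, $P_N(\nu)\le V_N(\nu)$. For every $\eta\le1/2$,*

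$$N_\eta(\nu)\ \le\ L^{\rm pool}_\eta(\nu)\ \le\ 10^7\,(1+\log\Gamma)\,\max\{N_\eta(\nu),\lceil t\rceil\}.$$

*Minimizing over $\nu$ gives the same comparison for $N^*_\eta$, with no condition involving $n$.*

**Proof idea.** Erasing each pool entry with probability $q$ leaves a failing sample with probability at most $\Phi_a(q,S)$. A thinning theorem shows that an independent Poisson sample does at least as well. In the other direction, Lemma 1 applies to a typical i.i.d. pool (App. A.4).

**Example.** Take $J$ disjoint pairs of queries and uniform $\nu$. A sample succeeds when it contains both members of some pair, so the true count at fixed $\eta$ is of order $\sqrt J$. Each hit set takes one query from every pair. Bound (1) places the count between a constant and about $J$.

Let $S$ be a uniformly random pair. It is $2\sqrt J\,\nu$-spread, and its two singletons form a core family, so $\Phi_a(q,S)\le2q$. Taking $q=\eta/4$ gives $L^{\rm pool}_\eta(\nu)\le\lceil8\sqrt J/\eta\rceil$, which has the correct order in $J$.

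### 3.4 Finite games attain these gaps

All games in this subsection have $\mathcal A=\Theta$.

**Theorem 3 (sharpness).** *Each statement holds along a sequence of games with $\Gamma\to\infty$.*

1. *With $\eta=(4n)^{-2}$, we have $N^*_\eta\ge t$ and $L_\eta\ge(1-o(1))\,N^*_\eta\log\log\Gamma$.*
2. *With $\eta=1/2$, we have $L_\eta=\Omega(\sqrt\Gamma)\,N^*_\eta$.*
3. *With $\eta=1/2$ and uniform $\nu$, we have $L^{\rm pool}_\eta(\nu)=\Omega(\log\Gamma/\log\log\Gamma)\,N_\eta(\nu)$.*

**Proof idea.** In the first construction, a sample must contain a whole block from each of many random partitions of the menu. Uniform sampling achieves this by chance. For every allocation, however, some partition has many lightly sampled queries in each block. A random transversal of those queries is a witness for (3) (App. A.5).

**Proposition 1 (cost of the earlier designs).** *For every $\eta\le1/2$ there are games with arbitrarily large $\Gamma$ in which every maximizer of $s$, and every minimizer of $U_N$ for any $N\ge1$, satisfies*

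$$N_\eta(\nu)\ge\frac{\Gamma}{32}\,L_\eta\ge\frac{\Gamma}{32}\,N^*_\eta .$$

## 4 Related work

The model, the obstruction characterization and bound (1) are due to Anonymous (2026). Park & Lee (2026) obtain exact exponents for noisy finite decision problems from minimal incompatible sets. These results identify decay rates, which Proposition 1 shows can be a poor guide to sample counts. The $\varepsilon$-net theorem replaces $\log M$ by a VC-dimension term through double sampling (Haussler & Welzl, 1987). It gives no converse for an individual family.

The expectation-threshold theorems locate the threshold of an increasing event within $O(\log\ell)$, where $\ell$ bounds the size of its minimal members (Frankston et al., 2021; Park & Pham, 2024). Bell (2023) sharpens the dependence on the failure probability, and De Silva & Gao (2026) study nonuniform measures. Applied to successful samples, this approach loses order $\log M$ on $M$ large disjoint hit sets. Its worst-case gap is thus still of order $\Gamma$, although it can be sharper than Theorem 2 when $\ell$ is small.

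Applied to failing samples under a fixed law, first-moment covers can lose polynomial factors (Gunby et al., 2023). Theorem 1 shows that optimizing the law reduces this loss to an iterated logarithm, and Theorem 3 identifies its leading constant. We are not aware of an earlier statement of either result.

Our proofs use three existing ideas. The fragment count in Lemma 1 is that of Park & Pham (2024), building on Alweiss et al. (2021). Its stopping step is a sprinkling argument in the style of Aizenman et al. (1983). The thinning theorem was conjectured by Talagrand (2010) and proved by Fang & Wang (2026) with the Fourier method of Li (2026); see also Park & Talagrand (2026). We prove the coordinate-dependent form needed here and claim no novelty for it. The block constructions start from the standard transversal example for the logarithm in the Kahn–Kalai theorem. The added random partitions make that example resist every nonuniform design.

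## 5 Conclusion

Obstructions specify which conflicts passive data must break, and their shared queries govern how many samples this takes. Cores determine the optimal count within a sharp iterated logarithm of the earlier gap. Spread pools give a logarithmic gap for every sampling law.

**Limitations.** The results assume deterministic responses and i.i.d. queries. The constants are not optimized, and we give no efficient algorithm for finding the best cores or pools. Theorem 3 limits these two certificates only. Whether another certificate of this kind achieves $O(\log\log\Gamma)$ for every fixed law is left open.

**Appendix roadmap.** Appendix A.1 records three elementary facts. Appendices A.2–A.4 prove Lemma 1 and Theorems 1 and 2. Appendix A.5 constructs the games for Theorem 3 and Proposition 1.

## A Proofs

### A.1 Setup

**Repetition.** Adding queries cannot turn success into failure. Thus $P_N(a,\nu)$ is nonincreasing in $N$, and $P_{jN}(a,\nu)\le P_N(a,\nu)^j$.

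**Poisson samples.** Let $W_N$ contain each query $e$ independently with probability $1-\exp(-N\nu_e)$. This is the set of queries seen in a Poisson number of draws with mean $N$. For integer $N$, that number has median $N$. Therefore

$$P_N(a,\nu)\le2\Pr[W_N\text{ misses a member of }\mathcal H_a]. \tag{A.1}$$

**Traces.** Given a sequence $e_1,\dots,e_m$, the *trace* of $H$ is $\{i\in[m]:e_i\in H\}$. Let $\beta_a$ be the probability that a $\delta$-random subset of $[m]$ contains the trace of some $H\in\mathcal H_a$. Equivalently, $\beta_a$ is the probability of failure after those positions are erased. If the sequence is i.i.d. from $\nu$, conditioning on the erased positions gives, for every integer $j\ge0$,

$$\mathbb E\beta_a\le P_j(a,\nu)+\Pr[\mathrm{Bin}(m,1-\delta)<j]. \tag{A.2}$$

The map $C\mapsto\widetilde C=\{e_i:i\in C\}$ sends a core family for the traces to a core family for $\mathcal H_a$. At least $|C|$ terms of the sequence lie in $\widetilde C$.

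### A.2 Lemma 1: fragmentation between two scales

**Parameters.** Put

$$d=\log(2/\delta),\qquad k=\lceil t/(2d)\rceil,\qquad R=\lceil\log_2(24\gamma d)\rceil,\qquad p=\delta/(2R).$$

With $x=2/\delta\ge4$, we have $R\le\log_2(48\log x)+\log_2\gamma\le2x(1+\log\gamma)$. Hence

$$\frac{4q}{p}=\frac{4R\,x^{-8}}{1+\log\gamma}\le8x^{-7}\le\exp(-5d). \tag{A.3}$$

**Large sets.** Take every member of $\mathcal F$ of size greater than $6\gamma t$ as a core. If $|X|\le6\gamma t$ there are none. Otherwise their total cost is at most $|\mathcal F|\exp(-6\gamma t)\le\eta\exp(-5\gamma t)\le\eta/32$. Let $\mathcal F_R$ consist of the remaining members. Their sizes are below $2^Rk$, since $2^Rk\ge12\gamma t$.

**Rounds.** For $i=R,\dots,1$, draw an independent $p$-random set $W_i$ and put $m_i=2^{i-1}k$. Consider the inclusion-minimal members of $\{H\setminus W_i:H\in\mathcal F_i\}$. Let $\mathcal C_i$ contain those of size at least $m_i$, and let $\mathcal F_{i-1}$ contain the others.

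All members of $\mathcal F_i$ have size below $2m_i$, and each contains a member of $\mathcal C_i\cup\mathcal F_{i-1}$. If $\mathcal F_0$ has no members, then $\bigcup_i\mathcal C_i$ is a core family for $\mathcal F_R$.

**Cost of a round.** Condition on $\mathcal F_i$. For every $Z\subseteq X$ containing a member of $\mathcal F_i$, fix one such member $\chi(Z)$. Suppose $T\in\mathcal C_i$ when $W_i=W$, and put $Z=W\cup T$. Then $\chi(Z)$ is defined and $\chi(Z)\setminus W\subseteq T$. Minimality forces equality, so $T\subseteq\chi(Z)$.

The pair $(Z,T)$ determines $W=Z\setminus T$. Each $Z$ admits at most $4^{m_i}$ choices of $T$. Moreover,

$$\Pr[W_i=W]\,q^{|T|}\le\Pr[W_i=Z]\,(q/p)^{|T|}\le\Pr[W_i=Z]\,(q/p)^{m_i}.$$

The expected cost of $\mathcal C_i$ is therefore at most $(4q/p)^{m_i}$. By (A.3), together with $2dk\ge t$ and $dk\ge\log4$,

$$\mathbb E\sum_i\sum_{T\in\mathcal C_i}q^{|T|}\le2\exp(-5dk)\le\eta/32 .$$

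The total exceeds $\eta/8$ with probability at most $1/4$.

**Small fragments.** Let $W=\bigcup_iW_i$, a product random set of density at most $\delta/2$. Every member of $\mathcal F_0$ has the form $H\setminus W$ with $H\in\mathcal F$, and has size at most $k-1$. An independent $(\delta/2)$-random set $W'$ contains a given set of this size with probability at least $(\delta/2)^{k-1}\ge\sqrt\eta$. Since $W\cup W'$ is a product random set of density at most $\delta$, the hypothesis gives

$$\sqrt\eta\,\Pr[\mathcal F_0\text{ has a member}]\le\sqrt\eta/2 .$$

With probability at least $1/4$, therefore, $\mathcal F_0$ has no members and the rounds cost at most $\eta/8$. Adding the large sets gives a core family of cost at most $\eta/4$. □

### A.3 Theorem 1: sampling from an erasure-tolerant pool

The inequality $N^*_\eta\le L_\eta$ follows from (2). For the upper bound, let $\gamma$ be either $\Gamma$ or $\bar N/t$, and put

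$$\Lambda=\log(1+\log\gamma),\qquad \varepsilon=(1+\Lambda)^{-1/2},\qquad \delta=\exp(-3/\varepsilon),\qquad m=\bar N+\lfloor\varepsilon\bar N\rfloor\le2\bar N .$$

Draw $e_1,\dots,e_m$ from a law attaining $N^*_\eta$. The number $D$ of erased positions satisfies $\mathbb E\,\delta^{-D}=(2-\delta)^m\le\exp(2\bar N)$. Markov's inequality gives

$$\Pr[D>\varepsilon\bar N]\le\exp(2\bar N)\,\delta^{\varepsilon\bar N}=\exp(-\bar N)\le\eta .$$

Outside this event at least $\bar N$ positions remain. By (A.2),

$$\mathbb E\sum_{a\in\mathcal A}\beta_a\le2n\eta\le\sqrt\eta/2 .$$

Fix a sequence with $\beta_a\le\sqrt\eta/2$ for every $a\in\mathcal A$.

Lemma 1 applies to each trace family. If $\gamma=\Gamma$, there are at most $M=\eta\exp(\gamma t)$ traces. If $\gamma=\bar N/t$, then $m\le2\gamma t$. We obtain core families $\mathcal C_a$ on $[m]$ of cost at most $\eta/4$, where

$$\log(1/q)=\Lambda+9\log2+27/\varepsilon .$$

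Let $\hat\nu$ be the empirical law of the sequence, and let $L=\lceil m\log(1/q)\rceil$. Since $\hat\nu(\widetilde C)\ge|C|/m$,

$$\sum_{C\in\mathcal C_a}\bigl(1-\hat\nu(\widetilde C)\bigr)^L\le\sum_{C\in\mathcal C_a}\exp(-L|C|/m)\le\sum_{C\in\mathcal C_a}q^{|C|}\le\eta .$$

Thus $L_\eta\le L$, and $\hat\nu$ uses at most $2\bar N$ queries. Finally,

$$\frac{L}{\bar N}\le(1+\varepsilon)\Bigl(\Lambda+7+\frac{27}{\varepsilon}\Bigr)+1\le\Lambda+28\sqrt{1+\Lambda}+42\le\Lambda+70\sqrt{1+\Lambda}.\qquad\square$$

### A.4 Theorem 2: thinning and pool certificates

**Lemma A.1 (thinning; after Li, 2026, and Fang & Wang, 2026).** *Let $S$ be a random subset of a finite set $X$ with $\Pr[A\subseteq S]\le\prod_{x\in A}r_x$ for all $A\subseteq X$. Let $S_\alpha$ retain each element of $S$ independently with probability $\alpha\in(0,1)$. Let $W$ contain each $x$ independently with probability $p_x\in(0,1)$, where*

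$$\frac{p_x}{1-p_x}\ge r_x\frac{\alpha}{1-\alpha}.$$

*Then $\Pr[W\in\mathcal U]\ge\Pr[S_\alpha\in\mathcal U]$ for every increasing family $\mathcal U$.*

*Proof.* Let $F(y)=\sum_{U\in\mathcal U}\prod_{x\in U}y_x\prod_{x\notin U}(1-y_x)$. For fixed $S$, expand

$$F(y\mathbf 1_S)=\sum_Ac_S(A)\prod_{x\in A}(y_x-\alpha),$$

where $y\mathbf 1_S$ is the coordinatewise product. Here $c_S(A)=0$ unless $A\subseteq S$. At independent Bernoulli($\alpha$) coordinates, the left side is the indicator of $S_\alpha\in\mathcal U$. Its first two moments give

$$c_S(\emptyset)=\Pr[S_\alpha\in\mathcal U\mid S]=\sum_Ac_S(A)^2\bigl(\alpha(1-\alpha)\bigr)^{|A|}.$$

Write $\pi=\Pr[S_\alpha\in\mathcal U]$. Take $W$ independent of $S$, and define

$$y_x=\frac{\alpha}{p_x}\mathbf 1\{x\in W\},\qquad Z(W)=\mathbb E_S\,F(y\mathbf 1_S).$$

If $W\notin\mathcal U$, every $U\in\mathcal U$ has an element outside $W$, so $Z(W)=0$. The variables $y_x-\alpha$ are independent and centered, with variances $v_x=\alpha^2(1-p_x)/p_x$. Thus $\mathbb EZ=\pi$.

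Cauchy–Schwarz gives $(\mathbb Ec_S(A))^2\le\Pr[A\subseteq S]\,\mathbb E[c_S(A)^2]$. Since $r_xv_x\le\alpha(1-\alpha)$,

$$\mathbb EZ^2=\sum_A\bigl(\mathbb Ec_S(A)\bigr)^2\prod_{x\in A}v_x\le\mathbb E\sum_Ac_S(A)^2\bigl(\alpha(1-\alpha)\bigr)^{|A|}=\pi .$$

A second application gives $\pi^2\le\Pr[W\in\mathcal U]\,\mathbb EZ^2\le\pi\Pr[W\in\mathcal U]$. □

**Proof that $P_N\le V_N$.** Fix $a$, $q$ and a $qN\nu$-spread pool $S$. Queries with $\nu_e=0$ almost surely appear in neither $S$ nor $W_N$, so we omit them. Give each entry of $S$ an independent uniform label in $[j]$. Let $S'\subseteq E\times[j]$ be the resulting set of labelled queries.

If $A'\subseteq E\times[j]$ has $A_e$ elements above $e$, a union bound over injective assignments gives

$$\Pr[A'\subseteq S']\le j^{-|A'|}\,\mathbb E\prod_e(S_e)_{A_e}\le\prod_e(qN\nu_e/j)^{A_e}.$$

Apply Lemma A.1 with $\alpha=1-q$ and $p_{(e,i)}=1-\exp(-N\nu_e/j)$. Its condition holds because $p_{(e,i)}/(1-p_{(e,i)})\ge N\nu_e/j$. The projection of the product set onto $E$ has the law of $W_N$.

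When all labels are distinct, the projection of the thinned set misses a core $C$ with conditional probability $q^{S(C)}$. Therefore

$$\Pr[W_N\text{ misses a member of }\mathcal H_a]\le\mathbb E\Phi_a(q,S)+\Pr[\text{two labels coincide}].$$

The pool is finite almost surely, so the last term tends to zero as $j\to\infty$. Now apply (A.1), take the infimum over $(q,S)$, and maximize over $a$. This also proves $N_\eta(\nu)\le L^{\rm pool}_\eta(\nu)$.

**Proof of the upper bound.** We may assume that $\bar N=\max\{N_\eta(\nu),\lceil t\rceil\}$ is finite. Let $S$ count $m=36\bar N$ i.i.d. draws from $\nu$. Its factorial moments are $(m)_{\sum_eA_e}\prod_e\nu_e^{A_e}$, so it is $m\nu$-spread.

Take $\delta=1/2$. Apply (A.2) with $j=6\bar N$, then use repetition and Hoeffding's inequality:

$$\mathbb E\beta_a\le\eta^6+\exp(-8\bar N)\le2\eta^6 .$$

Hence $\Pr[\beta_a>\sqrt\eta/2]\le4\eta^{11/2}\le\eta/4$. Outside this event, Lemma 1 with $\gamma=\Gamma$ and the inequality $S(\widetilde C)\ge|C|$ give

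$$\Phi_a(q,S)\le\eta/4,\qquad q=4^{-9}/(1+\log\Gamma).$$

On the event itself, the core family $\{\emptyset\}$ gives $\Phi_a(q,S)\le1$. Thus $\mathbb E\Phi_a(q,S)\le\eta/2$ for every $a$.

For $N=\lceil m/q\rceil$ the pool is $qN\nu$-spread, so $V_N(\nu)\le\eta$. The claim follows from $36\cdot4^9+1<10^7$. □

### A.5 Theorem 3 and Proposition 1: the constructions

Let $\mathcal U$ be an increasing family on $E$ with $E\in\mathcal U$ and $\emptyset\notin\mathcal U$. A *blocker* is a set that meets every member of $\mathcal U$. Let $\mathcal B$ be the family of minimal blockers. A set belongs to $\mathcal U$ exactly when it meets every member of $\mathcal B$.

**Lemma A.2 (realization).** *There is a game with $|E|+1$ worlds and $M=|\mathcal B|$ in which the worst-world values of $P_N$, $s$, $U_N$, $V_N$ and the core bound are those of the single hit family $\mathcal B$.*

*Proof.* Take $\Theta=\{0\}\cup E$, one physical state, a trivial nuisance coordinate, no probes and $B=0$. A set is then feasible exactly when its worlds share a token. Put $h(a,e)=\mathbf 1\{a=e\}$. For each $U\in\mathcal U$, create a token accepted exactly by $\{0\}\cup(E\setminus U)$. Add one token accepted exactly by $E$.

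The infeasible sets are the sets $\{0\}\cup H$ with $H$ a blocker. Thus world $0$ has $|\mathcal B|$ obstructions and $\mathcal H_0=\mathcal B$. Every obstruction of a world $e$ has the form $\{0,e\}\cup H$ with $H\in\mathcal B$, and its hit set is $H\cup\{e\}$. Distinct obstructions use distinct sets $H$.

Failure at $e$ therefore implies failure at $0$. Each term of the union bound at $e$ is at most its counterpart at $0$, and every core family for $0$ is one for $e$. So world $0$ is worst for each listed quantity. □

**Proof of Theorem 3(1).** Fix an integer $u\ge3$, put $\varepsilon=1/u$, and let $b\to\infty$. Define

$$J=u^b,\qquad K=|E|=bJ,\qquad m=(1-\varepsilon)\varepsilon K,\qquad d=\lceil b/\log b\rceil .$$

*Construction.* For large $b$ there are $K+1$ partitions of $E$ into blocks of size $b$ with the following property:

> For every $Y\subseteq E$ with $|Y|\le m$, some partition has at least $d$ elements outside $Y$ in each block.

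Indeed, a uniformly random partition fails for a fixed $Y$ with probability at most

$$J\binom bd(m/K)^{b-d}=\binom bd\,u^d(1-\varepsilon)^{b-d}=(1-\varepsilon)^b\exp(o(b))\le1/2 .$$

With $K+1$ independent partitions, a union bound over the at most $2^K$ sets $Y$ proves the claim.

Let $\mathcal U$ consist of the sets that contain a block of every partition, and apply Lemma A.2. Then $n=K+1$ and $t=2\log(4n)=O(b)$. No set of size at most $m$ belongs to $\mathcal U$, so $N^*_\eta>m\ge t$ for large $b$.

*The true count.* Take uniform $\nu$, $p=(1+\varepsilon)\varepsilon$ and $N=\lceil Kp/(1-p)\rceil$. The set $W_N$ contains each query with probability at least $p$. Blocks within one partition are disjoint, so (A.1) gives

$$P_N(\nu)\le2(K+1)\exp(-Jp^b)=2(K+1)\exp\bigl(-(1+\varepsilon)^b\bigr)\le\eta$$

for large $b$. Hence $N^*_\eta\le\lceil Kp/(1-p)\rceil$.

*The core count.* Take any $\nu$ and any $N\le(1-\varepsilon)m\log d$. The set $Y=\{e:\nu_e>1/m\}$ has at most $m$ elements. In the partition supplied for $Y$, choose one element outside $Y$ from each block, uniformly and independently. The resulting set $T$ is a blocker.

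If $\Pr[C\subseteq T]>0$, then $\nu(C)\le|C|/m\le J/m\le\varepsilon$ for large $b$. Using $\log(1-x)\ge-x/(1-\varepsilon)$ on $[0,\varepsilon]$,

$$\bigl(1-\nu(C)\bigr)^N\ge\exp\Bigl(-\frac{N|C|}{(1-\varepsilon)m}\Bigr)\ge d^{-|C|}\ge\Pr[C\subseteq T].$$

By (3), every core family has cost at least one. Thus $L_\eta>(1-\varepsilon)m\log d$, and

$$\frac{L_\eta}{N^*_\eta}\ge(1-o(1))\,\frac{(1-\varepsilon)^2(1-p)}{1+\varepsilon}\,\log d .$$

Here $\log d\sim\log\log K$ and $\Gamma\le K+1$. The ratio diverges, so Theorem 1 forces $\Gamma\to\infty$. Letting $u\to\infty$ sufficiently slowly proves the statement. □

**Proof of Theorem 3(2).** Let $E$ consist of $J$ disjoint pairs, with $J$ even. For each collection $I$ of $J/2$ pairs, let $\mathcal U_I$ consist of the sets containing a pair from $I$. Take the disjoint union of the world sets given by Lemma A.2. A token now specifies one token in every component, and a world accepts it if it accepts the entry of its own component. Every response also reveals the component.

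A set is infeasible exactly when its intersection with some component is. Each world therefore keeps its earlier hit sets, and its additional obstructions have hit set $E$. These change neither its failure probability for $N\ge1$ nor its core families. Every obstruction is obtained by adding the true world to a minimal infeasible set of one component. Thus $2^{J/2}\le M\le4^J$, and $\Gamma$ is of order $J$.

For uniform $\nu$ and $N\le2J$, the set $W_N$ contains each query with probability at least $N/(4J)$. By (A.1), $P_N(\nu)\le2\exp(-N^2/(32J))$. Hence $N^*_{1/2}\le\lceil7\sqrt J\rceil$ for large $J$.

Given any $\nu$, let $I$ contain the $J/2$ pairs of least mass. Their total mass is at most $1/2$, and each has mass at most $2/J$. Let $T$ take one element from each of them, uniformly and independently. It is a blocker of $\mathcal U_I$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, every $C$ with $\Pr[C\subseteq T]>0$ satisfies

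$$\bigl(1-\nu(C)\bigr)^N\ge4^{-2N|C|/J}\ge2^{-|C|}=\Pr[C\subseteq T]\qquad\text{for }N\le J/4 .$$

By (3), $L_{1/2}>J/4$. □

**Proof of Theorem 3(3).** Let $E$ consist of $J=b^b$ disjoint blocks of size $b\ge4$, and put $K=bJ$. Apply Lemma A.2 to the family of sets containing a block. Then $M=b^J$, so $b\sim\log\Gamma/\log\log\Gamma$.

At $N=\lceil4K/b\rceil$, the set $W_N$ contains each query with probability at least $2/b$. By (A.1), $P_N(\nu)\le2\exp(-2^b)$. Thus $N_{1/2}(\nu)\le\lceil4K/b\rceil$.

Now let $x=N/K\le1/3$, and let $S$ be any $qN\nu$-spread pool. Call a block $Q$ *protected* if $\sum_{e\in Q}q^{S_e}<1$. In a protected block every $S_e\ge1$, and $\prod_{e\in Q}q^{S_e}\le b^{-b}$ by the arithmetic–geometric mean inequality. Spreadness and Markov's inequality give

$$\Pr[S_e=A_e\text{ for all }e\in Q]\le\prod_{e\in Q}\frac{(qx)^{A_e}}{A_e!}.$$

Summing over protected patterns and over blocks, some block is protected with probability at most $Jb^{-b}(\exp(x)-1)^b\le1/2$.

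If no block is protected, choose one element independently from each block, with probabilities proportional to $q^{S_e}$. This gives a blocker $T$ with $\Pr[C\subseteq T\mid S]\le q^{S(C)}$. By (3), $\Phi_0(q,S)\ge1$. Hence $V_N(\nu)\ge1$, and $L^{\rm pool}_{1/2}(\nu)>K/3$. The ratio of the two counts is $\Omega(b)$. □

**Proof of Proposition 1.** Take three special queries and $2k$ ordinary ones, for an integer $k\ge t$. Let $\mathcal U$ consist of the sets containing all special queries or more than $k$ ordinary queries. Apply Lemma A.2. Each hit set consists of one special query and $k$ ordinary ones. Thus $M=3\binom{2k}{k}$, so $\Gamma\le4k/t$ and $\Gamma\to\infty$ with $k$.

If $\nu$ gives total mass $x$ to the special queries, the average hit probability is $1/2-x/6$. This and Jensen's inequality give

$$s\le\frac12-\frac x6,\qquad U_N(\nu)\ge M\Bigl(\frac12+\frac x6\Bigr)^N .$$

The uniform law on ordinary queries attains both bounds at $x=0$. Every optimizer of either objective therefore has $x=0$ and needs more than $k$ samples.

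The three special singletons form a core family. Under the uniform law on them, its cost is $3(2/3)^N$. Hence $L_\eta\le\lceil\log(3/\eta)/\log(3/2)\rceil\le8t$, and

$$N_\eta(\nu)/L_\eta>k/(8t)\ge\Gamma/32 .\qquad\square$$
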